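\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{How Close to Optimal Can a Human Content Creator Get\\ in the Era of GenAI?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A human creator who competes with a generative AI (GenAI) also supplies its training data. Esmaeili, Lim, Bhawalkar, Feng, Wang and Xu modeled this competition over $k$ topics and $T$ rounds. For time-sensitive domains, where old content is discounted, they gave an algorithm with asymptotic approximation ratio $\frac{1-\eps}{2}$ and running time $O(T+k^{O(\log\frac1\eps)})$, and they asked for tight bounds. We answer their question. Under the same assumptions, we obtain the ratio $1-\eps$ for every horizon in time $O(T)+k\cdot\min\{k+1,\frac1\eps\}^{O(\log\frac1\eps)}$, which is linear for each fixed $\eps$. We also show that the exponent is optimal up to a constant factor. Unless the exponential time hypothesis fails, time $(kT/\eps)^{o(\log\frac1\eps)}$ does not suffice, so there is no fully polynomial approximation scheme. Finally, exact optimization is NP-hard, whereas the earlier hardness result needed the randomized exponential time hypothesis. Our lower bounds hold for Bradley--Terry users, convex shrinkage functions and any fixed rational discounting factor shared by all topics.
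\end{abstract}

\section{Introduction}
On an online platform, a human creator and a generative model compete for the same audience on unequal terms. The model produces content almost for free, but it is only as good as the human work it has seen. Each piece the human publishes therefore earns attention today and strengthens her rival tomorrow.

In \emph{time-sensitive} domains such as news, the second effect wears off. The human can rotate among topics, or stop for a while, and let the model's knowledge go stale. Her choice of what to publish and when becomes a planning problem.

Esmaeili et al.~\cite{source} formalized this problem. They proved that it has no exact polynomial time algorithm under the randomized exponential time hypothesis (rETH). They also designed an algorithm that alternates a short optimal plan with a pause of equal length, and whose guarantee tends to $\frac{1-\eps}{2}$ as $T\to\infty$. An algorithm that is idle half of the time cannot beat $\frac12$ in general. It remained open whether this loss is inherent in the problem, and the first open question in~\cite{source} asks for the tight approximation ratio and hardness.

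\subsection{Our Contributions}
We settle the question with matching lower and upper bounds.

\textbf{(1)} In Subsection~\ref{sec:hard}, we show that under the exponential time hypothesis (ETH) a $(1-\eps)$-approximate strategy cannot be found in time $(kT/\eps)^{o(\log\frac1\eps)}$. To our knowledge this is the first hardness of approximation for the model. The same reduction shows that exact optimization is NP-hard, and that under ETH the running time must be exponential in the length $1/(1-\gmax)$ of the GenAI's memory. The hard instances use the ordinary Bradley--Terry link function, while those of~\cite{source} use a link function built for the reduction.

\textbf{(2)} In Subsection~\ref{sec:approx}, we give a deterministic $(1-\eps)$-approximation under exactly the assumptions of \cite[Theorem~3.3]{source}. It improves that theorem in three ways. The ratio doubles, the guarantee holds at every horizon, and the dependence on the number of topics drops from $k^{O(\log\frac1\eps)}$ to linear. The running time is
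\[
O(T)+k\cdot\min\{k+1,1/\eps\}^{O(\log\frac1\eps)},
\]
and our lower bounds show that the exponent is of the right order in both branches of the minimum.

Both results come from one observation. Since the GenAI plays its best topic, the past acts on the future mainly through a list of lower bounds on the GenAI's quality in the coming rounds. At accuracy $\eps$ this list has $\Theta(\log\frac1\eps)$ entries of $\Theta(\log\frac1\eps)$ bits each. The algorithm shows that little else has to be remembered, and the reduction shows that a constant fraction of these bits can be made to matter. The main body explains the ideas, and the appendices contain complete proofs.

\subsection{Additional Related Work}
Several papers study content creation in the presence of GenAI. Yao et al.~\cite{yao} analyze equilibria among many creators, and Keinan and Ben-Porat~\cite{keinan} study incentives to share content. Taitler and Ben-Porat~\cite{braess,selective} optimize on behalf of the GenAI, using discretized dynamic programs. We know of no improvement on~\cite{source} for the human's problem.

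The hardness proof of~\cite{source} goes through blocking bandits~\cite{basu} and thus through pinwheel scheduling, which has since been shown NP-hard~\cite{km} and PSPACE-complete~\cite{pspace}. That route turns a delay $D$ into a utility gap exponentially small in $D$. We do not use it. Our reduction starts from 3-SAT, and its difficulty does not come from penalties on repeated topics.

Dynamic programming over a window of recent actions is a standard tool. Ahmadi et al.~\cite{ahmadi} use it, along with the repetition of a good block of actions, against learners with bounded memory. Short-memory planning and accompanying ETH lower bounds are also known for partially observed and latent decision processes~\cite{gmr,cdgr}. In our setting, this tool combined with Lemmas~\ref{lem:blocks} and~\ref{lem:surrogate} already gives the ratio $1-\eps$, with $k^{O(\log\frac1\eps)}$ states. To bound the number of states independently of $k$ we add representative families~\cite{monien,flps}. The closest use of these is by Fluschnik, Kellerhals and Renken~\cite{fkr}, who apply them to sliding windows of colors along a walk. Our pruning lemma is a variant of their ordered representatives, proved by the sunflower argument of Erd\H{o}s and Rado~\cite{er}. Checking one clause per pass over an assignment, as we do in Lemma~\ref{lem:csp}, is also a known device; see the lower bound in~\cite{fkr}.

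\section{The Model of Dynamic Human-vs-GenAI Content Competition}
\textbf{Basic Setup.} We recall the model of~\cite{source}. There are $k$ topics, called \emph{arms}, and $T$ rounds. In round $t$ the human takes an action $b_t\in A=[k]\cup\{\emptyset\}$, where $\emptyset$ is a pause. Arm $i$ has a mean quality $\mu_i$, a cost $c_i\in[0,1]$ and a discounting factor $\gamma_i\in[0,1)$.

\medskip\noindent
\textbf{The Capability of the GenAI.} The discounted \emph{count} of arm $i$ is
\[
N_i(t)=\sum_{t'\le t}\gamma_i^{\,t+1-t'}\,\mathbb{I}(b_{t'}=i).
\]
A pull made in round $t-d$ has \emph{age} $d$ in round $t$, and it contributes $\gamma_i^d$ to $N_i(t-1)$. Each arm has a positive, non-increasing \emph{shrinkage function} $g_i$, defined on the range $[0,\gamma_i/(1-\gamma_i)]$ of the count. Write $\phi_i(x)=\mu_i-g_i(x)$. The \emph{generative mean} of arm $i$ in round $t$ is $\phi_i(N_i(t-1))$. The GenAI plays an arm with the largest generative mean, whose value we call the \emph{level}:
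\[
M_t=\max_{i\in[k]}\phi_i(N_i(t-1)).
\]
The level is never below its initial value $m_0=\max_i\phi_i(0)$.

\medskip\noindent
\textbf{Competition and Utilities.} A user prefers content of mean $x$ to content of mean $y$ with probability $\sigma(x,y)$. The \emph{link function} $\sigma$ is non-decreasing in $x$ and non-increasing in $y$. The main example is the Bradley--Terry link $\sigma(x,y)=e^x/(e^x+e^y)$. At level $m$, arm $i$ earns the human $r_i(m)=\sigma(\mu_i,m)-c_i$, and a pause earns $r_\emptyset(m)=0$.

\medskip\noindent
\textbf{Final Problem Formulation.} Randomization does not help the human \cite[Lemma~2.4]{source}, so we define
\[
u_T(\bb)=\sum_{t=1}^T r_{b_t}(M_t),\qquad \OPT(T)=\max_{\bb\in A^T}u_T(\bb).
\]
A strategy $\bb$ is \emph{$(1-\eps)$-approximate} if $u_T(\bb)\ge(1-\eps)\OPT(T)$. The following are the hypotheses of the approximation theorem in~\cite{source}.

\begin{assumption}\label{ass}
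All $\gamma_i$ are at most $\gmax<1$. Every $g_i$ is $L_g$-Lipschitz, and $\sigma$ is $L_\sigma$-Lipschitz in its second argument. Moreover, $\max_i r_i(m_0)\ge u_0>0$.
\end{assumption}

We put $\lambda=1/(1-\gmax)$, $L=L_gL_\sigma$ and $\kappa=L/u_0$. By enlarging the Lipschitz bounds we may assume $\kappa\ge1$. Our upper bounds charge unit cost for arithmetic and for evaluating $g_i$ and $\sigma$. Our hard instances are written out explicitly with rational data, and with $T$ in unary.

\section{Time-Sensitive Domains: $\gamma<1$}\label{sec:main}
We first show how much time near-optimal play must take, and then give an algorithm that meets this bound.

\subsection{The Hardness of Near-Optimal Human Utility Maximization}\label{sec:hard}
We use ETH~\cite{ip} only through its consequence that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$. Call an instance \emph{standard} if it has the following properties. The link is Bradley--Terry, all means lie in $[0,1]$, and all arms share one discounting factor $\gamma$. Every $g_i$ is strictly decreasing, convex and piecewise linear. Assumption~\ref{ass} holds with $L_g=L_\sigma=\frac14$ and $u_0=\frac15$.

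\begin{theorem}\label{thm:hard}
The following hold even for standard instances.
\begin{enumerate}
\item[(a)] For every fixed rational $\gamma\in(0,1)$, finding an optimal strategy is NP-hard.
\item[(b)] For every fixed rational $\gamma\in(0,1)$, unless ETH fails, no algorithm finds a $(1-\eps)$-approximate strategy in time $(kT/\eps)^{o(\log\frac1\eps)}$. Nor does any algorithm do so in time $(kT)^{o(\log\frac1\eps)}$ when $k$ and $T$ are polylogarithmic in $1/\eps$.
\item[(c)] If $\gamma$ is part of the input, no algorithm finds a $(1-\eps)$-approximate strategy in time $\poly(k,T,\frac1\eps,\lambda)$ unless $\mathrm{P}=\mathrm{NP}$, or in time $2^{o(\lambda)}\poly(k,T,\frac1\eps)$ unless ETH fails.
\end{enumerate}
\end{theorem}

A single pull of arm $i$ leaves a trail $\phi_i(\gamma),\phi_i(\gamma^2),\dots$ of lower bounds on later levels. We arrange for all trails to descend a common staircase, with one step for each variable of a constraint system. An arm stands for a way of satisfying one constraint. It raises up to three steps slightly, by amounts that encode its claims about the values of those variables.

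The GenAI takes a maximum, so at each step the human pays for the \emph{largest} claim. We lower the costs of the arms so that she is refunded the \emph{average} claim. She then breaks even exactly when all claims agree. The curvature of the Bradley--Terry link suits each arm to one step, which forces her to visit the constraints in order. The proof is in Appendix~\ref{app:hard}.

\subsection{A $(1-\eps)$-Approximation}\label{sec:approx}
Fix $\eps\in(0,\frac12]$ and set
\begin{equation}\label{eq:params}
d_0=\lceil\lambda\ln(2\kappa\lambda)\rceil,\qquad
\delta=\frac{\eps}{6\kappa d_0},\qquad
\tau=\Big\lceil\lambda\ln\frac{\lambda}{\delta}\Big\rceil,\qquad
B=\Big\lceil\frac{\lambda^2}{\delta}\Big\rceil .
\end{equation}
We begin by observing that enforced pauses are not needed. The total harm that the past can do to a block of rounds is bounded independently of the block's length, so long blocks can be played back to back. Part (ii) below is \cite[Lemma~3.2]{source}.

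\begin{lemma}\label{lem:blocks}
(i) $3L\delta T\le\eps\,\OPT(T)$. (ii) No strategy earns more than $\OPT(n)$ in any $n$ consecutive rounds. (iii) A block $\bx\in A^n$ played after any history earns at least $u_n(\bx)-L\lambda^2$.
\end{lemma}

It remains to optimize a block of length $B$, which is too long for enumeration. We pass to a surrogate objective that forgets old pulls and rounds the level. Let
\[
G=\{m_0+jL_g\delta: j\in\mathbb{Z},\ 0\le j\le\lambda/\delta\},
\]
and let $\psi_i(x)$ be the largest point of $G$ that is at most $\max\{m_0,\phi_i(x)\}$. The \emph{truncated count} of an arm includes only its pulls of age at most $\tau$. The \emph{surrogate level} $\hat M_t$ is the maximum over $i$ of $\psi_i$ at the truncated count of arm $i$. The \emph{surrogate utility} of a sequence $\bx$ is $\hat u(\bx)=\sum_t r_{x_t}(\hat M_t)$.

\begin{lemma}\label{lem:surrogate}
Every $\bx\in A^n$ satisfies $u_n(\bx)\le\hat u(\bx)\le u_n(\bx)+2L\delta n$.
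\end{lemma}

\begin{definition}[\textbf{Window} and \textbf{Echo}]
The \emph{window} of $\bx\in A^t$ is $(x_t,x_{t-1},\dots,x_{t-\tau+1})$, padded with $\emptyset$ if $t<\tau$. The \emph{echo} of $\bx$ is the list of surrogate levels in rounds $t+1,\dots,t+\tau$ when $\bx$ is followed by pauses. For $Y\subseteq[k]$, a window $\omega'$ is \emph{$Y$-safe} for a window $\omega$ if $\omega'_p=\omega_p$ at every position $p$ with $\omega'_p\in Y$.
\end{definition}

There are at most $|G|^\tau$ echoes, whatever the value of $k$. The echo accounts fully for the arms that will not be pulled again soon. Only the at most $\tau$ arms that will be pulled soon need more care.

\begin{lemma}\label{lem:exchange}
Let $\bx,\bx'\in A^t$ have the same echo, with $\hat u(\bx')\ge\hat u(\bx)$. Let $\by$ be any continuation, and let $Y$ be the set of arms among its first $\tau$ actions. If the window of $\bx'$ is $Y$-safe for the window of $\bx$, then $\hat u(\bx'\by)\ge\hat u(\bx\by)$.
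\end{lemma}

We do not know $Y$ in advance, but a short list of sequences serves all choices of $Y$ at once.

\begin{lemma}\label{lem:prune}
Let $F$ be a nonempty set of sequences, given with their windows and surrogate utilities. In time $O(\tau^4|F|)$ one can find a subset $\textsc{Prune}(F)$ of at most $(2\tau^3)^\tau$ sequences, with distinct windows, that has the following property. For every $\bx\in F$ and every $Y\subseteq[k]$ with $|Y|\le\tau$, some $\bx'\in\textsc{Prune}(F)$ has $\hat u(\bx')\ge\hat u(\bx)$ and a window that is $Y$-safe for the window of $\bx$.
\end{lemma}

\begin{algorithm}[h]
\caption{\textsc{Prune-then-Repeat}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\delta,\tau,B$ as in \eqref{eq:params}, and let $\mathcal S_0$ contain only the empty sequence.
\FOR{$t=1,\dots,B$}
\STATE Extend every sequence in $\mathcal S_{t-1}$ by every action in $A$, and group the results by echo.
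\STATE Let $\mathcal S_t$ be the union of $\textsc{Prune}(F)$ over all groups $F$.
\ENDFOR
\STATE For $n\in\{B,\ T\bmod B\}$, let $\bx^{n}$ maximize $\hat u$ over $\mathcal S_n$.
\STATE Play $\lfloor T/B\rfloor$ copies of $\bx^{B}$, followed by $\bx^{T\bmod B}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass}, \textsc{Prune-then-Repeat} (Algorithm~\ref{alg}) returns a $(1-\eps)$-approximate strategy for every $T$ and every $\eps\in(0,\frac12]$. If $\gmax,L_g,L_\sigma,u_0$ are constants, its running time is
\[
O(T)+k\cdot\min\{k+1,1/\eps\}^{O(\log\frac1\eps)}.
\]
In general, its running time is $O(T)+k\cdot2^{O(\lambda\log^2(\kappa\lambda/\eps))}$.
\end{theorem}

The term $O(T)$ is needed only to write down the strategy. If the number of topics is also constant, the algorithm is a fully polynomial scheme. The theorem is consistent with the necessity of pausing proved in \cite[Theorem~3.4]{source}, because the blocks themselves may contain pauses.

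\section{Discussion, Conclusion, and Future Work}
In time-sensitive domains, the human can come arbitrarily close to her optimal utility in linear time. When $\gmax,L_g,L_\sigma,u_0$ are constants, the price of accuracy $\eps$ is a factor $(1/\eps)^{\Theta(\log\frac1\eps)}$ in the running time, where the lower bound assumes ETH.

Several questions remain. Our algorithm needs Assumption~\ref{ass}, and we do not know the best polynomial time ratio without it. Our hard instances use different costs and shrinkage functions for different arms, so they do not cover the equal-cost cases treated in \cite[Theorem~3.1]{source}. A fully polynomial scheme may exist when all arms share a shrinkage function. Finally, our results are worst-case bounds, and we have not tested the algorithm in simulations.

\section{Impact Statement}
This is a theoretical study of a stylized model. Its conclusions concern computational complexity and should not be read as predictions about any actual platform.

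\appendix
\section{Useful Mathematical Facts and Lemmas}

\begin{fact}\label{fact}
Under Assumption~\ref{ass}, the pulls of age at least $d$ contribute at most $\lambda\gmax^d\le\lambda e^{-d/\lambda}$ to any count. If every count grows by an amount in $[0,x]$, then the level grows by an amount in $[0,L_gx]$, and the utility of any action falls by an amount in $[0,Lx]$.
\end{fact}
\begin{proof}
The first statement sums a geometric series and uses $\gmax=1-1/\lambda\le e^{-1/\lambda}$. The second follows from the monotonicity and the Lipschitz bounds of $\phi_i$ and $r_i$.
\end{proof}

The next lemma shows that a Bradley--Terry arm can be tuned to a target level $\theta$ through its mean alone. Let $s(x)=1/(1+e^{-x})$, so that the link is $\sigma(x,y)=s(x-y)$.

\begin{lemma}\label{lem:link}
Let $0<H\le\frac14$. For $\theta,m\in[0,H]$ define
\begin{gather*}
\mu(\theta)=\tfrac12+\tfrac{\theta}{4H}+\theta,\qquad
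P(m)=4H\big(s(\tfrac12+\tfrac{m}{4H})-s(\tfrac12)\big),\\
D(\theta,m)=s(\mu(\theta)-\theta)+P(\theta)-s(\mu(\theta)-m)-P(m).
\end{gather*}
Then $P(0)=0$, $\frac16\le P'\le\frac14$, and
\[
\frac{(m-\theta)^2}{400H}\le D(\theta,m)\le\frac{(m-\theta)^2}{16H}.
\]
\end{lemma}
\begin{proof}
Every number $\mu(\theta)-m$ lies in $[\frac14,1]$. On this interval $\frac16\le s'\le\frac14$. Since $-s''(x)=s'(x)\tanh(x/2)$ and $\tanh\frac18>0.12$, we also have $\frac1{50}\le-s''\le\frac14$ there. The identity $P'(m)=s'(\mu(m)-m)$ gives the bounds on $P'$. By the mean value theorem,
\[
\frac{\partial D}{\partial m}=s'(\mu(\theta)-m)-s'(\mu(m)-m)=-s''(\xi)\Big(1+\frac1{4H}\Big)(m-\theta)
\]
for some $\xi\in[\frac14,1]$. Now use $\frac1{4H}\le1+\frac1{4H}\le\frac1{2H}$ and $D(\theta,\theta)=0$, and integrate from $\theta$ to $m$.
\end{proof}

An \emph{$(n,w,K)$-system}, where $2\le w\le n$ and $K\ge2$, has variables $y_1,\dots,y_n\in\{0,\dots,K-1\}$ and $n$ constraints. Constraint $j$ consists of a scope $V_j$ with $j\in V_j\subseteq\{j,\dots,j+w-1\}\cap[n]$ and $|V_j|\le3$, and a nonempty list $R_j$ of allowed assignments to $V_j$. We require that the number $\deg(p)$ of scopes containing $p$ is at most $3$ for every $p$.

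\begin{lemma}\label{lem:csp}
Consider a 3-CNF formula with $v$ variables and $C\ge2$ clauses. Let $1\le\rho<v$ be an integer and $q=\lceil v/\rho\rceil$. In time $\poly(v,C,2^\rho)$ one can build a $(Cq,\,q+1,\,2^{\rho+1})$-system that is satisfiable if and only if the formula is.
\end{lemma}
\begin{proof}
After adding dummy variables, split the Boolean variables into $q\ge2$ groups of size $\rho$. Write $j=(\alpha-1)q+\beta$ with $\alpha\in[C]$ and $\beta\in[q]$. The variable $y_j$ encodes an assignment $\pi_j$ to group $\beta$ and a bit $f_j$. Constraint $j$ has scope $\{j,j+1,j+q\}\cap[Cq]$ and requires the following.
\begin{enumerate}
\item If $\beta=1$, then $f_j=1$.
\item If $f_j=1$, then $\pi_j$ makes a literal of clause $\alpha$ true, or else $\beta<q$ and $f_{j+1}=1$.
\item If $j+q\le Cq$, then $\pi_{j+q}=\pi_j$.
\end{enumerate}
Each list is nonempty: take $f_j=f_{j+1}=1$ if $\beta<q$, and $f_j=0$ if $\beta=q$. In any solution, the third rule makes the $\pi_j$ describe a single assignment, and the first two rules make that assignment satisfy every clause. Conversely, given a satisfying assignment, let the $\pi_j$ be its restrictions. Set $f_j=1$ exactly when clause $\alpha$ has a true literal in one of the groups $\beta,\dots,q$. All three rules then hold.
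\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\subsection{Hardness Proofs for Subsection~\ref{sec:hard}}\label{app:hard}
Fix an $(n,w,K)$-system and a rational $\gamma\in(0,1)$. Define
\[
H=\frac{\gamma^w}{4},\qquad \Delta=\frac{H}{4n},\qquad \eta=\frac{\Delta}{(200nK)^2},\qquad \eps=\frac{\eta}{1000n},\qquad T=1+\frac H\eps .
\]
Note that $T-1=1.6\cdot10^8\,n^4K^2$ is a multiple of $n$ and that $H\le\eps T$. All parts of Theorem~\ref{thm:hard} will follow from one lemma.

\begin{lemma}\label{lem:reduction}
Suppose that
\begin{equation}\label{eq:large}
n\ge\frac{2}{(1-\gamma)^2}\qquad\text{and}\qquad\frac{\gamma^n}{1-\gamma}\le\eps .
\end{equation}
In time polynomial in $n$, $K$ and the bit length of $\gamma$, one can build a standard instance with discounting factor $\gamma$, horizon $T$ and at most $nK^3$ arms such that the following holds. If the system is satisfiable, then $\OPT(T)\ge(\frac14-4\eps)T$. Otherwise, $\OPT(T)\le(\frac14-50\eps)T$.
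\end{lemma}

\begin{proof}
\textbf{Arms and shrinkage functions.} The steps of the staircase are
\[
\ell_p=(3n-p)\Delta\qquad(1\le p\le2n),
\]
so $n\Delta\le\ell_p\le(3n-1)\Delta$. For each $j\in[n]$ and $z\in R_j$ there is an arm $i=(j,z)$, which we say is in \emph{layer} $j$. Put $z_p=0$ for $p\notin V_j$. Let $\phi_i$ be the piecewise linear interpolation of
\[
\phi_i(0)=0,\qquad \phi_i(\gamma^d)=\ell_{j+d-1}+\eta z_{j+d-1}\quad(1\le d\le w),
\]
with the piece on $[\gamma^2,\gamma]$ continued up to $\gamma/(1-\gamma)$. In particular $m_0=0$.

\begin{claim}\label{cl:phi}
The function $\phi_i$ is strictly increasing, concave and $\frac14$-Lipschitz, with values in $[0,H]$. For every $d\ge1$ with $p=j+d-1\le2n$, we have $\phi_i(\gamma^d)\le\ell_p+\eta z_p$.
\end{claim}
\begin{proof}
By \eqref{eq:large} we have $(1-\gamma)n\ge2$, and so $\eta K\le\Delta/n\le(1-\gamma)\Delta/2$. For $1\le d<w$, the slope on $[\gamma^{d+1},\gamma^d]$ lies between the two numbers $(\Delta\pm\eta K)/((1-\gamma)\gamma^d)$. Since $\gamma(\Delta+\eta K)\le\Delta-\eta K$, these slopes are positive and non-decreasing in $d$. The slope on $[0,\gamma^w]$ is at least $n\Delta/\gamma^w\ge2\Delta/((1-\gamma)\gamma^{w-1})$, so it is the largest of all. It is at most $H/\gamma^w=\frac14$. The largest value of $\phi_i$ is at most
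\[
3n\Delta+\frac{2\Delta}{(1-\gamma)\gamma}\cdot\frac{\gamma^2}{1-\gamma}\le4n\Delta=H .
\]
The last statement is an equality for $d\le w$. For $d\ge w$ we have $\phi_i(\gamma^{d+1})=\gamma\phi_i(\gamma^d)$, and
\[
\gamma(\ell_p+\eta K)\le\ell_p+\Delta-(1-\gamma)n\Delta\le\ell_p-\Delta=\ell_{p+1}.
\]
The statement for $d>w$ follows by induction.
\end{proof}

\noindent\textbf{Means and costs.} Take $\mu(\cdot)$, $P$ and $D$ from Lemma~\ref{lem:link}. The \emph{target} of arm $i=(j,z)$ is $\theta_i=\ell_{j-1}$ if $j>1$, and $\theta_i=\ell_n$ if $j=1$. Its \emph{refund} is
\[
h_i=P(\ell_j)+\sum_{p\in V_j}\frac{P(\ell_p+\eta z_p)-P(\ell_p)}{\deg(p)} .
\]
Thus $0\le h_i\le P(\ell_j)+\eta K\le H/4$. If we choose one arm $(j,z^j)$ in each layer, then exchanging the order of summation gives
\begin{equation}\label{eq:refund}
\sum_{j=1}^n h_{(j,z^j)}=\sum_{p=1}^n\frac1{\deg(p)}\sum_{j:\,p\in V_j}P(\ell_p+\eta z^j_p).
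\end{equation}
Now set
\[
\mu_i=\mu(\theta_i),\qquad g_i=\mu_i-\phi_i,\qquad c_i=s(\mu_i-\theta_i)+P(\theta_i)-h_i-\tfrac14 .
\]
Then $\mu_i\in[\frac12,1]$, $g_i\ge\frac14$ and $c_i\in[\frac3{16},\frac9{16}]$. By the definition of $D$,
\begin{equation}\label{eq:reward}
r_i(m)=\tfrac14+h_i-P(m)-D(\theta_i,m)\qquad\text{for all }m\in[0,H].
\end{equation}
In particular $r_i(0)\ge\frac14-\frac1{64}$.

All data except the costs are rational. In the final instance we replace each cost by a rational within $\eps$ of it, which can be computed in polynomial time. The resulting instance is standard, and the utility of every strategy changes by at most $\eps T$. In the two claims below we use the unrounded costs.

\medskip\noindent\textbf{Losses.} Put $h_\emptyset=0$ and $b_0=\emptyset$. The \emph{loss} in round $t$ is
\[
e_t=\begin{cases}P(M_t)+D(\theta_{b_t},M_t)-h_{b_{t-1}}&\text{if }b_t\ne\emptyset,\\[2pt] \frac14-h_{b_{t-1}}&\text{if }b_t=\emptyset.\end{cases}
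\]
By \eqref{eq:reward}, round $t$ earns $\frac14+h_{b_t}-h_{b_{t-1}}-e_t$ in both cases. Hence
\begin{equation}\label{eq:telescope}
u_T(\bb)=\frac T4+h_{b_T}-\sum_{t=1}^Te_t .
\end{equation}

\begin{claim}\label{cl:yes}
If the system is satisfiable, then some strategy has $\sum_te_t\le3\eps T$.
\end{claim}
\begin{proof}
Let $y$ be a solution and let $z^j$ be its restriction to $V_j$. Play $(1,z^1),\dots,(n,z^n)$ cyclically. Then $e_1=D(\ell_n,0)\le H\le\eps T$.

Consider a round $t\ge2$, let $p$ be the layer of $b_{t-1}$, and put $m_p=\ell_p+\eta y_p$. The pull $b_{t-1}$ gives $M_t\ge m_p$. For an upper bound, take any arm $(j,z^j)$ that has already been pulled, and let $d\le n$ be the age of its latest pull. Then $j+d-1\in\{p,p+n\}$. Its other pulls have age greater than $n$, so its count is at most $\gamma^d+\eps$ by \eqref{eq:large}. By Claim~\ref{cl:phi}, its generative mean is at most $m_p+\eps$. All other arms have generative mean $0$. Therefore $m_p\le M_t\le m_p+\eps$.

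The target of $b_t$ is $\ell_p$, and $0\le M_t-\ell_p\le\eta K$. So $D(\ell_p,M_t)\le(\eta K)^2/(16H)\le\eps$, and
\[
e_t\le P(m_p)-h_{(p,z^p)}+2\eps .
\]
By \eqref{eq:refund}, the terms $P(m_p)-h_{(p,z^p)}$ sum to zero over $p\in[n]$. Since $n$ divides $T-1$, the losses in rounds $2,\dots,T$ sum to at most $2\eps T$.
\end{proof}

\begin{claim}\label{cl:no}
If the system is unsatisfiable, then every strategy has $\sum_te_t\ge55\eps T$.
\end{claim}
\begin{proof}
Let $o_t=\ell_j$ if $b_{t-1}$ is in layer $j$, and let $o_t=0$ if $b_{t-1}=\emptyset$. Then $M_t\ge o_t$ and $h_{b_{t-1}}\le P(o_t)+\eta K$. A pause has $e_t\ge\frac18$, and a pull has
\begin{equation}\label{eq:pull}
e_t\ge P(M_t)-P(o_t)+D(\theta_{b_t},M_t)-\eta K\ge-\eta K .
\end{equation}
Call round $t$ \emph{orderly} if $b_t$ is an arm with target $o_t$. This means that $b_{t-1}$ is an arm and that $b_t$ lies in the cyclically next layer. Round $1$ is not orderly.

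\emph{A round that is not orderly loses at least $5nK\eta$.} This is clear for a pause. For a pull we have $|\theta_{b_t}-o_t|\ge\Delta$. If $M_t\ge o_t+\Delta/2$, then $P(M_t)-P(o_t)\ge\Delta/12$. Otherwise $|M_t-\theta_{b_t}|\ge\Delta/2$, and so $D(\theta_{b_t},M_t)\ge\Delta^2/(1600H)=\Delta/(6400n)$. In both cases \eqref{eq:pull} gives $e_t\ge\Delta/(6400n)-\eta K\ge5nK\eta$.

A \emph{sweep} is an interval $t+1,\dots,t+n$ of orderly rounds such that $b_t$ is in layer $1$.

\emph{A sweep loses at least $\eta/18$.} For each $j\in[n]$ we have $b_{t+j-1}=(j,z^j)$ for some $z^j\in R_j$. If $p\in V_j$, this pull has age $p-j+1\in[w]$ in round $t+p$. Hence $M_{t+p}\ge\ell_p+\eta y_p$, where $y_p=\max_{j:\,p\in V_j}z^j_p$. Using $D\ge0$ and \eqref{eq:refund}, we get
\[
\sum_{p=1}^ne_{t+p}\ge\sum_{p=1}^n\frac1{\deg(p)}\sum_{j:\,p\in V_j}\big[P(\ell_p+\eta y_p)-P(\ell_p+\eta z^j_p)\big].
\]
Every bracket is nonnegative. Since $y$ is not a solution, $z^j_p\le y_p-1$ for some $j$ and some $p\in V_j$. That bracket is at least $\eta/6$, and $\deg(p)\le3$.

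Finally, let $U$ be the number of sweeps and $X$ the number of rounds that are not orderly. The orderly rounds form at most $X$ maximal intervals. Along each of them, $o_t$ runs cyclically through $\ell_1,\dots,\ell_n$. So the sweeps are disjoint, and each interval has at most $2(n-1)$ rounds outside sweeps. It follows that $T\le n(U+2X)$, and
\[
\sum_te_t\ge\frac{\eta}{18}U+5nK\eta X-2nK\eta X\ge\frac{\eta}{18}(U+2X)\ge\frac{\eta T}{18n}\ge55\eps T.\qedhere
\]
\end{proof}

Substitute Claims~\ref{cl:yes} and~\ref{cl:no} into \eqref{eq:telescope}, use $0\le h_{b_T}\le\eps T$, and allow a further $\eps T$ for the rounding of the costs. This gives the two bounds in Lemma~\ref{lem:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a 3-CNF formula with $v$ variables, where $v$ is sufficiently large. By removing or adding duplicate clauses, we may assume that $v^3\le C=O(v^3)$. Apply Lemma~\ref{lem:csp} and then Lemma~\ref{lem:reduction}, with $\rho$ and $\gamma$ chosen below.

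In every case $1-\gamma\ge1/v$, $2v^3\le n=O(v^4)$, $w\le v+1$ and $K\le2^v$. The first condition in \eqref{eq:large} is then immediate. The second holds because $\gamma^{n-w}\le e^{-v^2}$, while $(1-\gamma)\eps/\gamma^w\ge2^{-O(v)}$. The construction takes time $\poly(v,2^\rho)$, and
\[
k,\,T\le\poly(v,2^\rho),\qquad \log\tfrac1\eps=\Theta\Big(\tfrac v\rho\log\tfrac1\gamma+\rho+\log v\Big).
\]
If the formula is satisfiable, a $(1-\eps)$-approximate strategy earns at least $(\frac14-5\eps)T$. If not, every strategy earns at most $(\frac14-50\eps)T$. The utility of a given strategy can be computed to within $\eps T$ in time $\poly(v,2^\rho)$. So any $(1-\eps)$-approximate strategy decides the formula.

(a) Take $\rho=1$. The reduction runs in polynomial time.

(b) Take $\rho=\lceil\sqrt v\rceil$. Then $kT/\eps=2^{O(\sqrt v)}$ and $\log\frac1\eps=\Theta(\sqrt v)$. An algorithm with running time $(kT/\eps)^{o(\log\frac1\eps)}$ would decide the formula in time $2^{o(v)}$. For the second statement take $\rho=\lceil\log_2v\rceil$. Then $\log\frac1\eps=\Theta(v/\log v)$, so $k,T\le\poly(v)$ are polylogarithmic in $1/\eps$, and $(kT)^{o(\log\frac1\eps)}=2^{o(v)}$.

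(c) Take $\rho=1$ and $\gamma=1-1/v$. Then $\lambda=v$, and $k$, $T$ and $1/\eps$ are all polynomial in $v$. The two running times in the statement would decide the formula in time $\poly(v)$ and $2^{o(v)}$, respectively.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec:approx}}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(i) Take an arm with $r_i(m_0)\ge u_0$. Pull it in rounds $1,1+d_0,1+2d_0,\dots$ and pause otherwise. By Fact~\ref{fact}, its count at each pull is at most $\lambda e^{-d_0/\lambda}\le1/(2\kappa)$. Each pull therefore earns at least $u_0-L/(2\kappa)=u_0/2$. Hence $\OPT(T)\ge u_0T/(2d_0)=3L\delta T/\eps$.

(ii) Replay the $n$ actions starting from round $1$. No count increases, so the utility of no round decreases.

(iii) In the $d$-th round of the block, every pull made before the block has age at least $d$. By Fact~\ref{fact}, these pulls lower the utility of that round by at most $L\lambda\gmax^d$. The sum over $d\ge1$ is at most $L\lambda^2$.
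\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
By Fact~\ref{fact}, truncation lowers each count by at most $\lambda e^{-\tau/\lambda}\le\delta$, and so it lowers the level by at most $L_g\delta$. Counts are at most $\lambda$, so the resulting level lies in $[m_0,m_0+L_g\lambda]$. The surrogate level is this number rounded down to $G$. Thus $0\le M_t-\hat M_t\le2L_g\delta$. The lemma follows because each $r_i$ is non-increasing and $L_\sigma$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $\hat M$ and $\hat M'$ be the surrogate levels in round $t+d$ under $\bx\by$ and $\bx'\by$. It suffices to show $\hat M'\le\hat M$ for every $d\ge1$. If $d>\tau$, both levels depend only on $\by$, and they are equal.

Let $d\le\tau$. Write the truncated counts of arm $i$ under the two sequences as $\alpha_i+\beta_i$ and $\alpha'_i+\beta_i$, where $\beta_i$ is the contribution of $\by$.

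If $i\in Y$, then every occurrence of $i$ in the window of $\bx'$ is also an occurrence at the same position in the window of $\bx$. So $\alpha_i'\le\alpha_i$, and $\psi_i(\alpha'_i+\beta_i)\le\hat M$.

If $i\notin Y$, then $\beta_i=0$. Since the $d$-th entries of the two echoes agree,
\[
\psi_i(\alpha_i')\le\max_j\psi_j(\alpha'_j)=\max_j\psi_j(\alpha_j)\le\hat M .
\]
Taking the maximum over $i$ gives $\hat M'\le\hat M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Compare sequences by $\hat u$, breaking ties by their order in the input. We define $\textsc{Prune}(F,J)$ for $J\subseteq[\tau]$ and nonempty sets $F$ whose windows all agree outside $J$. Then $\textsc{Prune}(F)=\textsc{Prune}(F,[\tau])$.

If $J=\emptyset$, return the best member of $F$. Otherwise, repeat the following step $\tau^2+1$ times, stopping early if every member of $F$ has been assigned to a class.
\begin{quote}
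Take the best unassigned member as a \emph{pivot}. Consider each unassigned member, including the pivot, whose window agrees with the pivot's window at some position in $J$. Assign it to the class labeled by this pivot and the least such position $p$.
\end{quote}
Return the union of $\textsc{Prune}(F',J\setminus\{p\})$ over the nonempty classes $F'$, where $p$ is the position in the label of $F'$.

The recursion has depth $\tau$ and branches at most $(\tau^2+1)\tau\le2\tau^3$ ways, which gives the size bound. The classes are disjoint, so the calls at each depth take total time $O(\tau^3|F|)$. Sequences with equal windows are never separated, so the returned windows are distinct. By induction on $|J|$, the best member of $F$ is always returned. Each pivot is the best member of its class, so every pivot is returned.

We prove the main property by induction on $|J|$. It is clear if $J=\emptyset$. If $\bx$ is assigned to a class, apply the induction hypothesis to that class. If $\bx$ is never assigned, then there are $\tau^2+1$ pivots, each at least as good as $\bx$. The windows of any two pivots differ at every position in $J$. So each of the at most $\tau^2$ pairs $(p,i)\in J\times Y$ occurs in the window of at most one pivot. Hence some pivot has no arm of $Y$ at any position in $J$. Outside $J$ its window agrees with that of $\bx$, so its window is $Y$-safe for the window of $\bx$.
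\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We first show that pruning loses nothing.

\begin{claim}\label{cl:dp}
For every $t\le B$, every $\bx\in A^t$ and every continuation $\by$, some $\bx'\in\mathcal S_t$ has $\hat u(\bx'\by)\ge\hat u(\bx\by)$.
\end{claim}
\begin{proof}
The case $t=0$ is trivial. For $t\ge1$, apply the induction hypothesis to $(x_1,\dots,x_{t-1})$ and the continuation $x_t\by$. This yields a sequence $\bx''$, generated in step $t$, with $\hat u(\bx''\by)\ge\hat u(\bx\by)$. Apply Lemma~\ref{lem:prune} to $\bx''$ within its echo group, with $Y$ the set of arms among the first $\tau$ actions of $\by$. By Lemma~\ref{lem:exchange}, the resulting $\bx'\in\mathcal S_t$ has $\hat u(\bx'\by)\ge\hat u(\bx''\by)$.
\end{proof}

\noindent\textbf{Approximation ratio.} Taking $\by$ empty in Claim~\ref{cl:dp} shows that $\bx^n$ maximizes $\hat u$ over all of $A^n$. By Lemma~\ref{lem:surrogate}, $u_n(\bx^n)\ge\OPT(n)-2L\delta n$. The output $\bb$ has at most $T/B$ blocks after its first one. Parts (iii), (ii) and (i) of Lemma~\ref{lem:blocks}, used in this order, give
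\begin{align*}
u_T(\bb)&\ge\lfloor T/B\rfloor\,\OPT(B)+\OPT(T\bmod B)-2L\delta T-\frac TB\,L\lambda^2\\
&\ge\OPT(T)-3L\delta T\\
&\ge(1-\eps)\,\OPT(T).
\end{align*}

\noindent\textbf{Running time.} There are at most $|G|^\tau$ echoes. The window determines the echo, so all sequences in $\mathcal S_t$ have distinct windows. By Lemma~\ref{lem:prune},
\[
|\mathcal S_t|\le W:=\min\{k+1,\ 2\tau^3|G|\}^\tau .
\]
We store each sequence as its window, its surrogate utility and a pointer to the sequence it extends. Since $\psi_i(0)=m_0$ for all $i$, a surrogate level depends only on the at most $\tau$ arms in the window. So each extension can be evaluated, filed under its echo in a balanced search tree, and processed by \textsc{Prune} in time $\poly(\tau,\log|G|)$. The total running time is
\[
O(T)+kBW\cdot\poly(\tau,\log|G|).
\]
If $\lambda$ and $\kappa$ are constants, then $\tau=O(\log\frac1\eps)$ and $B,|G|=O(1/\eps)$, which gives the first bound in the theorem. In general, put $\Lambda=\log_2(\kappa\lambda/\eps)\ge1$. Then $\tau=O(\lambda\Lambda)$, while $\log\tau$, $\log B$ and $\log|G|$ are all $O(\Lambda)$. This gives the second bound.
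\end{proof}

\end{document}
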